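\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tr}{^{\scriptscriptstyle\top}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Rho}{\mathrm{P}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{arg\,min}
\setlist[enumerate]{label={(\roman*)},nosep}

\begin{document}

\title{Certifying Vertex Stabilization in Frank-Wolfe Progressive Hedging,
with Applications to Identification Times in Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
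\maketitle

\begin{abstract}
The convergence theory of fully corrective Frank-Wolfe progressive hedging
depends on reaching an iteration after which no new vertex is needed. For
linear costs, this paper gives a test that certifies this event from finitely
many past iterates. When the test passes, an explicit average of those iterates
is the exact limit of the method. It passes within
$\kappa(\ln r+\poly(\sigma))$ consecutive exactly solved iterations, where
$1-1/\kappa$ is the linear convergence rate, $r$ bounds the initial distance to
optimality, and $\sigma$ bounds the encoding length of the data and of any
single vertex. The linear dependence on $\kappa$ cannot be improved. A bound of
the same form holds for full active-set identification by the primal-dual
hybrid gradient and Douglas-Rachford methods on any solvable rational linear
program. It is uniform over real starting points, however degenerate or nearly
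degenerate their limits are.
\end{abstract}

\section{Introduction}

This paper shows that one can recognize, after a number of iterations bounded
in advance, that Frank-Wolfe progressive hedging has generated every vertex it
will ever need. That algorithm, due to Boland et al.~\cite{Boland}, computes
Lagrangian bounds for stochastic mixed-integer programs. It runs progressive
hedging (PH)~\cite{RW91} over the convex hulls of vertex lists, which a
Frank-Wolfe (FW) procedure enlarges by calling a MILP solver. Its convergence
proof begins at the iteration where the lists stop growing.
Eckstein~\cite{Eck26} observes that no practical means of detecting that
iteration is available, and develops an objective-gap analysis that does not
refer to it. The present paper takes up the detection problem itself. Can a
finite part of a run prove that the lists have stabilized? How long can they
appear stable without being so?

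Linear convergence does not settle either question. The iterates typically
spiral toward their limit, which may lie on, or arbitrarily near, the boundary
of the region in which the current lists suffice. The limit moves with the
starting point, so the usual encoding-length arguments give no margin between
it and that boundary.

The test in Section~\ref{sec:ph} needs no margin. It checks that some recent
subproblem solutions are mutually complementary and that the current iterate
lies in the convex hull of its predecessors. Theorem~\ref{thm:sound} shows that
passing the test proves stabilization and yields the exact limit.
Theorem~\ref{thm:complete} shows that it passes within the number of iterations
that the linear rate allots to gaining polynomially many digits of accuracy.
Proposition~\ref{prop:lower} shows that this bound is optimal up to the
polynomial factor, for any valid test. The results assume linear costs, exact
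arithmetic, and a constant relaxation factor in $[1,2)$.

The closest earlier work concerns active-set identification. Eventually linear
behavior of the ADMM and Douglas-Rachford (DR) splitting is well understood at
nondegenerate limits~\cite{Boley,LFP17}. Lu and Yang~\cite{LY23}, for the
primal-dual hybrid gradient method (PDHG), and D\'iaz et al.~\cite{DILY26}, for
a class that includes the ADMM, allow degenerate limits. They bound the time to
identify the strictly complementary indices in terms of a margin $\delta$ of
the limit, and their bounds diverge as $\delta\to0$. The recent
preprint~\cite{PDHG26} uses power series to prove that PDHG eventually
identifies the degenerate indices of a linear program as well. Finite
identification without nondegeneracy is therefore not claimed as new here. What
appears to be new is a bound on the identification time that covers all indices
and involves no property of the limit (Theorem~\ref{thm:align} and
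Corollary~\ref{cor:lp}), together with the certificate. The main estimate is in
Section~\ref{sec:conic}.

\section{Foundations}

This section collects standard facts about rational polyhedra and averaged
maps, in the quantitative form needed later.

\subsection{Rational polyhedra}

The \emph{size} of a rational number, vector, matrix, or linear inequality is
the length of its binary encoding. Throughout, $\sigma$ is a size parameter and
$\poly$ denotes a polynomial in $\sigma$ whose degree and coefficients are
absolute constants. The polynomial may change between occurrences. An object is
\emph{small} if its size is at most $\poly$. A finite system of inequalities is
small if each inequality is, however many there are. The following facts may be
found in~\cite[Chapter 10]{Sch86}; the first is Hoffman's error bound.

\begin{proposition}\label{prop:polyhedra}
Let $Gx\le g$ be a small system and let $v(x)\doteq\norm{(Gx-g)_+}_\infty$.
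\begin{enumerate}
\item If the system is solvable, every real $x$ is within $2^{\poly}v(x)$ of a
solution in the maximum norm.
\item If it is not solvable, then $v(x)\ge2^{-\poly}$ for every real $x$.
\item A polyhedron is defined by a small system if and only if it is the sum of
a convex hull of small vectors and a cone generated by small vectors.
\end{enumerate}
\end{proposition}

\subsection{Foldings and their averaged iterations}

Give $\real^m$ the inner product $\inner{s}{t}\doteq s\tr Wt$, where $W$ is
symmetric positive definite. Norms, angles, and orthogonality refer to this
inner product unless otherwise marked. Fix $\alpha\in[\frac12,1)$. The
following maps were introduced by Lawrence and Spingarn~\cite{LS87}, who also
studied their averaged iterations.

\begin{definition}
A \emph{folding} is a nonexpansive map $N:\real^m\to\real^m$ whose graph is a
finite union of polyhedra, called \emph{pieces}, such that
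$\norm{Ns-Nt}=\norm{s-t}$ whenever $(s,Ns)$ and $(t,Nt)$ belong to one piece.
It has \emph{complexity at most $\sigma$} if $m\le\sigma$ and $W$, $\alpha$,
and each inequality defining a piece are rational of size at most $\sigma$. It
is \emph{conic} if all these inequalities are homogeneous.
\end{definition}

All foldings in Sections 2--4 have complexity at most $\sigma$ and possess a
fixed point. Note that $\norm{\cdot}$ and $\norm{\cdot}_\infty$ then agree
within a factor $2^{\poly}$. Write
\[
T\doteq(1-\alpha)\Id+\alpha N,
\]
and let $D(s)$ be the distance from $s$ to the set of fixed points.

\begin{lemma}[linear convergence]\label{lem:rate}
For every $r\ge1$ there is a $\kappa\in[1,2^{\poly}r^2]$ such that
\begin{equation}\label{rate}
D(Ts)\le(1-1/\kappa)\,D(s)\qquad\text{whenever } D(s)\le r.
\end{equation}
Each orbit $\{T^ks\}$ converges to a fixed point $T^\infty s$, and
$\norm{s-T^\infty s}\le2D(s)$. If $N$ is conic, then
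$D(s)\le2^{\poly}\norm{s-Ns}$ for all $s$, and the inequality in~\eqref{rate}
holds everywhere with some $\kappa\le2^{\poly}$.
\end{lemma}

\begin{proof}
Take the system in the variables $(t,t')$ that defines a piece containing
$(s,Ns)$, and append $t=t'$. Proposition~\ref{prop:polyhedra} gives either
$D(s)\le2^{\poly}\norm{s-Ns}$ or $\norm{s-Ns}\ge2^{-\poly}$. The first
alternative always applies in the conic case. In either case
$D(s)\le2^{\poly}r\norm{s-Ns}$ when $D(s)\le r$. For any fixed point $a$,
\begin{equation}\label{fejer}
\norm{Ts-a}^2\le\norm{s-a}^2-\alpha(1-\alpha)\norm{s-Ns}^2 .
\end{equation}
Taking $a$ nearest to $s$ proves~\eqref{rate}. It also shows that the orbit of
$s$ stays within $D(s)$ of $a$. Applying this observation at each iterate
proves convergence and the bound on $\norm{s-T^\infty s}$.
\end{proof}

\subsection{Tangent foldings}

Let $a$ be a fixed point. Keep only the pieces that contain $(a,a)$, keep only
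their inequalities active at $(a,a)$, and replace the right-hand sides by zero.
The union of the resulting cones is the graph of a conic folding $N_a$, with
\begin{equation}\label{tangent}
N(a+d)=a+N_ad
\end{equation}
for all $d$ near zero. Let $T_a$ be its averaged map. The complexity of $N_a$
is still at most $\sigma$, so the construction can be repeated without
enlarging any constants. Near the origin, the fixed points of $N_a$ are
translates of those of $N$. Hence, by homogeneity, if $N$
satisfies~\eqref{rate}, then $N_a$ satisfies the same inequality everywhere,
with the same $\kappa$.

An open ball centered at $a$ on which~\eqref{tangent} holds will be called a
\emph{chart}. By~\eqref{fejer}, an orbit that enters a chart stays there, and
so does its limit.

\begin{lemma}[charts of uniform size]\label{lem:chart}
There is an $\epsilon_0=2^{-\poly}\le1$ with the following property. If $b$ is
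a fixed point and $\norm{s-b}\le\epsilon_0$, then $s$ lies in a chart whose
center $a$ satisfies $\norm{a-b}<1$.
\end{lemma}

\begin{proof}
Use the norm $\max\{\norm t,\norm{t'}\}$ on pairs $(t,t')$, and consider the
bounding hyperplanes of all inequalities defining pieces. Let $Z(\epsilon)$ be
the intersection of those within distance $\epsilon$ of $(b,b)$, or
$\real^{2m}$ if there are none. Fix a piece containing $(b,b)$. The conditions
that $(t,t')$ lie in this piece and in $Z(\epsilon)$, with $t=t'$, form a small
system that $(b,b)$ violates by at most $2^{\poly}\epsilon$. By
Proposition~\ref{prop:polyhedra}, there is a $C=2^{\poly}\ge1$ such that, for
$\epsilon\le1/C$, this system has a solution $(a,a)$ with
$\norm{a-b}\le C\epsilon$.

Let $\epsilon_j\doteq(4C)^{-j}$ for $j\in1..(2m+2)$. The nonempty affine sets
$Z(\epsilon_j)\subseteq\real^{2m}$ increase with $j$, so
$Z(\epsilon_j)=Z(\epsilon_{j+1})$ for some $j$. The solution for
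$\epsilon_{j+1}$ has $\norm{a-b}\le\epsilon_j/4$. Every bounding hyperplane
either contains $(a,a)$ or is farther than $3\epsilon_j/4$ from it. The ball of
radius $3\epsilon_j/4$ about $a$ is therefore a chart, and one may take
$\epsilon_0\doteq\epsilon_{2m+2}$.
\end{proof}

\section{Conic foldings and the size of their limits}\label{sec:conic}

In this section $N$ is conic. The goal is to show that, once a linear part has
been removed and one step taken, an orbit can shrink by at most a factor
$2^{\poly}$ over its entire infinite future.

The map $N$ is positively homogeneous, and it preserves norms because every
piece contains the origin. Nonexpansiveness thus reads
\begin{equation}\label{acute}
(\forall\,s,t\in\real^m)\qquad\inner{Ns}{Nt}\ge\inner st .
\end{equation}
Summing over pairs gives, for any finite family of vectors $t_i$ and weights
$\omega_i\ge0$,
\begin{equation}\label{expand}
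\Big\|\sum_i\omega_iNt_i\Big\|\ge\Big\|\sum_i\omega_it_i\Big\| .
\end{equation}
Norm preservation also gives
\begin{equation}\label{energy}
\norm{Ts}^2=\norm s^2-\alpha(1-\alpha)\norm{s-Ns}^2 .
\end{equation}
Define
\[
E\doteq\{d\mid N(-d)=-Nd\},\qquad
L\doteq\{d\mid T^jd\in E\text{ for all }j\in0..(m-1)\},
\]
writing $E(N)$ and $L(N)$ when several foldings are involved.

\begin{lemma}\label{lem:structure}
The following statements hold.
\begin{enumerate}
\item A vector $d$ lies in $E$ if and only if $\inner{Nd}{Ns}=\inner ds$ for
all $s$. In that case $N(s+d)=Ns+Nd$ for all $s$.
\item $L$ is the largest $N$-invariant subspace on which $N$ is linear, and
$L^\perp$ is also $N$-invariant.
\item If $\omega_i>0$ and $\sum_i\omega_iT^jt_i=0$ for all $j\in0..m$, then
every $t_i$ lies in $L$.
\item If $Ts\ne0$, then $\norm{T^2s}/\norm{Ts}\ge\norm{Ts}/\norm s$.
\end{enumerate}
\end{lemma}

\begin{proof}
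(i) If $d\in E$, apply~\eqref{acute} to $d$ and to $-d$. Conversely, the choice
$s=-d$ gives $\inner{Nd}{N(-d)}=-\norm d^2$, which forces $N(-d)=-Nd$. For
additivity, expand $\norm{N(s+d)-Ns-Nd}^2$ and delete every $N$. This leaves
the squared norms and the inner products involving $Nd$ unchanged, and
by~\eqref{acute} it cannot decrease the remaining term. The expression is thus
at most $\norm{(s+d)-s-d}^2=0$.

(ii) By (i), $E$ is a subspace on which $N$ and $T$ are linear. The subspaces
$E_0\doteq\real^m$ and $E_{j+1}\doteq\{d\in E\mid Td\in E_j\}$ decrease, and
are constant once two consecutive ones agree. Hence $L=E_m=E_{m+1}$ is
invariant. It contains every invariant subspace on which $N$ is linear. Since
$N$ maps $L$ isometrically onto itself, (i) shows that $s\perp L$ implies
$Ns\perp L$.

(iii) Fix $j<m$ and put $v_i\doteq T^jt_i$. Then $\sum_i\omega_iv_i=0$ and
$\sum_i\omega_iNv_i=0$. For every $s$, it follows that
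$\sum_i\omega_i(\inner{Nv_i}{Ns}-\inner{v_i}s)=0$. All terms are nonnegative,
so all vanish, and $v_i\in E$ by (i).

(iv) By~\eqref{acute}, $N$ does not increase angles. Since $Ts$ is a nonzero
nonnegative combination of $s$ and $Ns$,
\begin{align*}
\angle(Ts,NTs)&\le\angle(Ts,Ns)+\angle(Ns,NTs)\\
&\le\angle(Ts,Ns)+\angle(s,Ts)=\angle(s,Ns).
\end{align*}
By~\eqref{energy}, $\norm{Tt}/\norm t$ is a decreasing function of
$\angle(t,Nt)$.
\end{proof}

\begin{lemma}\label{lem:constants}
There is a $\Lambda$ with $1\le\Lambda\le\poly$ such that:
\begin{enumerate}
\item For every finite family $t_i\in L^\perp$ and weights $\omega_i\ge0$,
\[
\sum_i\omega_i\norm{t_i}\le
e^\Lambda\max_{j\in0..m}\Big\|\sum_i\omega_iT^jt_i\Big\| .
\]
\item $\norm{T^2s}\ge e^{-\Lambda}\norm{Ts}$ for every $s$.
\item If $Tt\ne0$ and $\ln(\norm t/\norm{Tt})\le e^{-\Lambda}$, then
$\norm{T^\infty t}\ge\norm t/2$.
\end{enumerate}
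\end{lemma}

\begin{proof}
Let $\Gamma\doteq\{(t,Tt,\ldots,T^mt)\mid t\in\real^m\}$. Selecting one piece
for each of the $m$ steps expresses $\Gamma$ as a finite union of cones defined
by small systems. The same is true of $\Gamma\cap(-\Gamma)$, whose set of first
components is $L$. By Proposition~\ref{prop:polyhedra}(iii), $L$ is spanned by
small vectors, so $L^\perp$ is defined by a small system.

The part of $\Gamma$ on which $t\in L^\perp$ and $\norm t_\infty=1$ is
therefore a finite union of polytopes with small vertices. Its convex hull is
defined by a small system and, by Lemma~\ref{lem:structure}(iii), omits the
origin. Append equations setting all variables to zero and apply
Proposition~\ref{prop:polyhedra}(ii). Every point of the hull then has norm at
least $2^{-\poly}$, which by homogeneity is~(i).

Similarly, the triples $(s,Ts,T^2s)$ with $\norm{Ts}_\infty=1$ form a finite
union of polyhedra defined by small systems. By Lemma~\ref{lem:structure}(iv),
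setting the third component to zero makes each system unsolvable, which
gives~(ii).

In (iii), equation~\eqref{energy} gives
$\alpha(1-\alpha)\norm{t-Nt}^2\le2e^{-\Lambda}\norm t^2$. For a large enough
$\Lambda\le\poly$, Lemma~\ref{lem:rate} yields $D(t)\le\norm t/4$ and hence
$\norm{t-T^\infty t}\le\norm t/2$.
\end{proof}

Now let $\{t^k\}$ be an orbit of nonzero vectors in $L^\perp$, and define its
decay rates
\[
\delta_k\doteq\ln\big(\norm{t^k}/\norm{t^{k+1}}\big)\ge0 .
\]
They are nonincreasing by Lemma~\ref{lem:structure}(iv). The next lemma shows
that they cannot stay nearly constant for long. A single average of the orbit
would prove this only after exponentially many steps, because of the factor
$e^\Lambda$. However, \eqref{expand} survives repeated averaging, and repetition
reduces the dependence to $\Lambda$.

\begin{lemma}[forced slowdown]\label{lem:slow}
Suppose that $\delta_0>0$, and set
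\[
\theta\doteq\min\{\delta_0,1\},\quad l\doteq\lceil12/\theta\rceil,\quad
p\doteq\lfloor2\Lambda\rfloor+1,\quad \bar k\doteq pl+m .
\]
Then $\delta_{\bar k}\le\delta_0-\theta/32$.
\end{lemma}

\begin{proof}
Suppose not. Let $\lambda\doteq\exp(-\delta_0+\theta/32)$, so that
$1-\lambda\ge1-e^{-31\theta/32}\ge\theta/2$. The rescaled vectors
$v_k\doteq\lambda^{-k}t^k/\norm{t^0}$ satisfy $Tv_k=\lambda v_{k+1}$ and
\begin{equation}\label{flat}
(\forall\,k\in0..\bar k)\qquad e^{-k\theta/32}\le\norm{v_k}\le1 .
\end{equation}
Define iterated moving averages by $v^{(0)}_k\doteq v_k$ and
$v_k^{(j)}\doteq\frac1l\sum_{i=0}^{l-1}v^{(j-1)}_{k+i}$. Each $v^{(j)}_k$ is a
convex combination of $v_k,\ldots,v_{k+jl}$ with weights independent of $k$.
Since $\alpha Nv_k=\lambda v_{k+1}-(1-\alpha)v_k$, inequality~\eqref{expand}
gives
\begin{align*}
\alpha\norm{v^{(j)}_k}
&\le\norm{\lambda v^{(j)}_{k+1}-(1-\alpha)v^{(j)}_k}\\
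&\le\lambda\norm{v^{(j)}_{k+1}-v^{(j)}_k}
+|\lambda-1+\alpha|\,\norm{v^{(j)}_k}.
\end{align*}
Because $\alpha\ge\frac12$,
\[
\alpha-|\lambda-1+\alpha|=\min\{1-\lambda,\ \lambda+2\alpha-1\}
\ge\lambda(1-\lambda).
\]
For $j\ge1$, it follows that
\[
(1-\lambda)\norm{v^{(j)}_k}\le\norm{v^{(j)}_{k+1}-v^{(j)}_k}
=\tfrac1l\norm{v^{(j-1)}_{k+l}-v^{(j-1)}_k}.
\]
Since $l(1-\lambda)\ge6$, induction from~\eqref{flat} shows that
$\norm{v^{(j)}_k}\le3^{-j}$ whenever $k+jl\le\bar k$.

Write $v_0^{(p)}=\sum_{i=0}^{pl}\omega_iv_i$ with the convex weights above. For
$k\in0..m$, the vector $\sum_i\omega_iT^kv_i=\lambda^kv^{(p)}_k$ has norm at
most $e^{-p}$. Using $l\theta\le13$, \eqref{flat}, and
Lemma~\ref{lem:constants}(i), one obtains
\[
e^{-p/2}\le e^{-pl\theta/32}\le\sum_i\omega_i\norm{v_i}\le e^{\Lambda-p}.
\]
This contradicts $p>2\Lambda$.
\end{proof}

\begin{proposition}[lower bound on the limit]\label{prop:limit}
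There is a $c_0=2^{-\poly}\le1$ such that $\norm{T^\infty s}\ge c_0\norm{Ts}$
for all $s\in L^\perp$.
\end{proposition}

\begin{proof}
Assume $t^0\doteq Ts\ne0$. Its orbit lies in $L^\perp\setminus\{0\}$, and
$\delta_0\le\Lambda$ by Lemma~\ref{lem:constants}(ii). Divide the orbit into
phases by applying Lemma~\ref{lem:slow} repeatedly, stopping when the decay
rate is at most $e^{-\Lambda}$.

A phase that begins with rate $\delta>1$ lowers the rate by at least $1/32$.
One that begins with $\delta\le1$ multiplies it by at most $31/32$. There are
thus at most $32\Lambda+(32\Lambda+1)\le65\Lambda$ phases. During a phase, the
logarithm of the norm falls by at most
$(pl+m)\delta\le(39\Lambda+m)\Lambda$, since $p\le3\Lambda$ and
$l\delta\le13\Lambda$. After the last phase, Lemma~\ref{lem:constants}(iii)
applies. Therefore
\[
\norm{T^\infty s}\ge
\tfrac12\exp\big(-65\Lambda^2(39\Lambda+m)\big)\norm{Ts}.\qedhere
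\]
\end{proof}

\section{Identification times for general foldings}

\subsection{Algorithm analysis}

Say that $s$ is \emph{aligned} with $a$ if $\tau\mapsto N(a+\tau(s-a))$ is
affine on some open interval containing $[0,1]$. For linear programs, alignment
will imply that $s$ and $a$ have the same active set.

\begin{theorem}\label{thm:align}
Let $N$ be a folding of complexity at most $\sigma$ with a fixed point, and let
$r,\kappa\ge1$ satisfy~\eqref{rate}. There is a $k_0\le\kappa(\ln r+\poly)$
such that $T^ks$ is aligned with $T^\infty s$ for all $k\ge k_0$ and all real
$s$ with $D(s)\le r$.
\end{theorem}

\begin{proof}
Let $k_1\doteq1+\lceil\kappa\ln(2/(c_0\epsilon_0))\rceil\le\kappa\cdot\poly$.
The main step is the following claim. If $N$ is conic, has complexity at most
$\sigma$, and satisfies the inequality in~\eqref{rate} everywhere, then
alignment holds for every $s$ and every $k\ge(m-\dim L)k_1$.

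The claim is proved by induction on $m-\dim L$. If $L=\real^m$, then $N$ is
linear and there is nothing to prove. Otherwise, Lemma~\ref{lem:structure}
expresses $N$ as the direct sum of a linear map on $L$ and a map on $L^\perp$.
The component in $L$ does not affect alignment, so assume $s\in L^\perp$. The
case $Ts=0$ is trivial. In the remaining case, Proposition~\ref{prop:limit}
shows that $b\doteq T^\infty s\in L^\perp$ is nonzero. Rescale $s$ so that
$\norm b=1$. Then $D(Ts)\le\norm{Ts}\le1/c_0$, and
\[
\norm{T^{k_1}s-b}\le2D(T^{k_1}s)\le2e^{-(k_1-1)/\kappa}/c_0\le\epsilon_0 .
\]
By Lemma~\ref{lem:chart}, $T^{k_1}s$ lies in a chart with center $a$ satisfying
$\norm{a-b}<1$. Since $b$ is at distance $1$ from $L$, one has $a\notin L$. For
$d\in L$, $\tau\in\real$, and $\epsilon>0$ near zero,
\[
N\big(a+\epsilon(d+\tau a)\big)=(1+\epsilon\tau)a+\epsilon Nd ,
\]
so $N_a(d+\tau a)=Nd+\tau a$. Hence $L(N_a)$ contains $L+\real a$, which is
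strictly larger than $L$. The induction hypothesis applies to $N_a$ and the
point $T^{k_1}s-a$. The remaining orbit and its limit lie in the chart, which
is open and convex, so alignment for $N_a$ implies alignment for $N$. The claim
follows.

For a general folding, $\lceil\kappa\ln(r/\epsilon_0)\rceil$ steps bring the
orbit within $\epsilon_0$ of a fixed point, and hence into a chart. The claim,
applied to the tangent folding at its center, gives alignment after at most
$mk_1$ further steps.
\end{proof}

The next result turns alignment into an event visible in finitely many
iterates. Its proof quantifies the classical fact that a real polynomial
without positive roots divides a nonzero polynomial with nonnegative
coefficients.

\begin{proposition}\label{prop:hull}
In the setting of Theorem~\ref{thm:align}, let $s^k\doteq T^ks^0$ with
$D(s^0)\le r$. Then
\begin{enumerate}
\item $\norm{Ns^j-Ns^{j'}}=\norm{s^j-s^{j'}}$ for all $j,j'\ge k_0$.
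\item There is a positive integer $J\le\kappa\cdot\poly$ such that
$s^{k+J}\in\conv\{s^k,\ldots,s^{k+J-1}\}$ for all $k\ge k_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $a\doteq T^\infty s^0$ and $d^k\doteq s^k-a$. For $k\ge k_0$, alignment
gives $d^k\in E(N_a)$ and $Ns^k=a+N_ad^k$. Thus $d^{k+1}=T_ad^k$, and all these
$d^k$ lie in $L(N_a)$. Since $N_a$ is a linear isometry there, (i) follows.

Let $A$ be the restriction of $T_a$ to the subspace of vectors in $L(N_a)$
whose orbits tend to zero. This subspace contains $d^k$ for $k\ge k_0$. If it
is $\{0\}$, take $J=1$. Otherwise $A$ is diagonalizable over $\mathbb C$, with
distinct eigenvalues $\mu_1,\ldots,\mu_h$, $h\le m$, each of the form
$1-\alpha+\alpha e^{\iu\phi}$. By Lemma~\ref{lem:rate},
$|\mu_j|\le1-1/\kappa_0$ for some $\kappa_0$ with
$1\le\kappa_0\le\min\{\kappa,2^{\poly}\}$. It suffices to construct a
polynomial $\beta$ of degree less than $J$, with nonnegative coefficients
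summing to one, such that $\beta(\mu_j)=\mu_j^J$ for all $j$.

Since $\alpha\ge\frac12$, one has $\re\mu_j\le|\mu_j|^2$. For $\mu_j\ne0$, the
angle $\vartheta_j\doteq|\arg\mu_j|\le\pi$ therefore satisfies
$\cos\vartheta_j\le1-1/\kappa_0$, so $\vartheta_j\ge\sqrt{2/\kappa_0}$. Put
$q_j\doteq\lceil\pi/(2\vartheta_j)\rceil\le3\sqrt{\kappa_0}$, or $q_j\doteq1$
if $\mu_j=0$. Then $\re\mu_j^{q_j}\le0$, so
\[
g(\zeta)\doteq(1+\zeta+\cdots+\zeta^{m-1})\prod_{j=1}^h
\big(\zeta^{q_j}-\mu_j^{q_j}\big)\big(\zeta^{q_j}-\bar\mu_j^{q_j}\big)
\]
has nonnegative coefficients. It vanishes at each $\mu_j$ and has
$g(1)\le m4^m$. With $J_1\doteq2\sum_jq_j\le6m\sqrt{\kappa_0}$, its
coefficients in degrees $J_1,\ldots,J_1+m-1$ are at least $1$.

Let $J_2\doteq\lceil2m\kappa_0\ln(64\kappa_0)\rceil$, and let $\psi$ be the
real polynomial of degree less than $h$ that interpolates $\zeta^{J_2}$ at the
$\mu_j$. Newton's formula gives
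\[
\psi(\zeta)=\sum_{j=1}^h\psi_j\prod_{i<j}(\zeta-\mu_i),\qquad
\psi_j=\frac1{2\pi\iu}\oint
\frac{\zeta^{J_2}\,d\zeta}{\prod_{i\le j}(\zeta-\mu_i)},
\]
with the integral over $|\zeta|=1-1/(2\kappa_0)$. The absolute values of the
monomial coefficients of $\psi$ consequently sum to at most
\[
m(4\kappa_0)^me^{-J_2/(2\kappa_0)}\le m16^{-m}\le\frac1{2m4^m}.
\]
In particular $(1-\psi(1))/g(1)\ge1/(2m4^m)$. The polynomial
\[
\beta(\zeta)\doteq\zeta^{J_1}\psi(\zeta)+\frac{1-\psi(1)}{g(1)}\,g(\zeta)
\]
thus has all the required properties for
$J\doteq J_1+J_2\le\kappa\cdot\poly$.
\end{proof}

\subsection{Applications to linear programming}

Consider a solvable linear program $\min\{c\tr x\mid Ax=b,\ x\ge0\}$. For a
stepsize $\eta>0$ with $\eta\norm A_2<1$, PDHG is the recursion
\begin{equation}\label{pdhg}
\begin{aligned}
\xi^k&=x^k-\eta(c-A\tr y^k),\qquad x^{k+1}=(\xi^k)_+,\\
y^{k+1}&=y^k-\eta\big(A(2x^{k+1}-x^k)-b\big).
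\end{aligned}
\end{equation}
The limit $\xi^*$ is positive on the support of $x^*$, negative where the dual
slack is positive, and zero at the degenerate indices. DR splitting is the
recursion $\xi^{k+1}=(1-\alpha)\xi^k+\alpha R(|\xi^k|)$. Here the absolute
value is componentwise, and $R$ is twice the proximal map of $\eta c\tr x$
restricted to $\{x\mid Ax=b\}$, minus the identity.

\begin{corollary}\label{cor:lp}
Let $(A,b,c,\eta,\alpha)$ be rational of size at most $\sigma$. For either
method, let $r,\kappa\ge1$ satisfy~\eqref{rate}, using the norm specified
below. From every real starting point within distance $r$ of the fixed points,
each component of $\xi^k$ has the same sign ($+$, $0$, or $-$) as its limit for
all $k\ge\kappa(\ln r+\poly)$.
\end{corollary}

\begin{proof}
PDHG is a proximal point iteration~\cite{HY12} in the norm induced by
\[
W=\begin{bmatrix}\eta^{-1}\Id&A\tr\\A&\eta^{-1}\Id\end{bmatrix}
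\]
for the maximal monotone operator
\[
F(x,y)\doteq\{(c-A\tr y-v,\ Ax-b)\mid v\ge0,\ v\tr x=0\},\qquad x\ge0.
\]
Its iteration map is $\frac12(\Id+N)$, where $N$ is nonexpansive with graph
$\{(z+W^{-1}g,\ z-W^{-1}g)\mid g\in F(z)\}$. Choosing which of $x_j$ and $v_j$
vanishes for each $j$ divides the graph of $F$ into polyhedra defined by small
systems. On each of them $(z-z')\tr(g-g')=0$, so $N$ is a folding of complexity
$\poly$.

For DR splitting take $W=\Id$. The map $R$ is a small affine isometry, so
$R(|\cdot|)$ is a folding of complexity $\poly$, with one piece per orthant.

Theorem~\ref{thm:align} applies in both cases. Finally, the positive part or
absolute value of a scalar affine function is affine on an open interval only
if the function has constant sign there.
\end{proof}

For comparison, \cite[Theorem 4.2]{DILY26} identifies the strictly
complementary indices in roughly $\kappa\ln(1/\delta)$ iterations, with
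$\kappa$ expressed through an error-bound constant. The margin $\delta$ can be
arbitrarily close to zero on a single instance as the starting point varies.
Corollary~\ref{cor:lp} replaces $\ln(1/\delta)$ by a polynomial in the input
size and includes the degenerate indices. Other bounds in~\cite{LY23,DILY26}
use local error-bound constants, and may be better when $\delta$ is large.

\section{Stochastic mixed-integer programs and vertex stabilization}
\label{sec:ph}

The notation follows~\cite{Eck26}. Scenario $i\in1..\ell$ has probability
$\pi_i>0$, cost vector $c_i$, and a finite set $K_i\subset\real^{\bar n}$ of
feasible points, accessible through a MILP oracle. The map $\overline M$ deletes
the last-stage variables of one scenario, and $M$ does so in every scenario.
The nonanticipative vectors form a subspace $\mathcal N\subseteq\real^m$. With
$K\doteq K_1\times\cdots\times K_\ell$ and $f(x)\doteq\sum_i\pi_ic_i\tr x_i$,
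the Lagrangian bound is the optimal value of
\begin{equation}\label{relax}
\min\{f(x)\mid x\in\conv K,\ Mx\in\mathcal N\},
\end{equation}
which is assumed feasible.

Let $\Rho$ be a positive diagonal penalty matrix, applied scenario by scenario,
and let $W$ be block diagonal with blocks $\pi_i\Rho$. Let $\Pi$ be the
$W$-orthogonal projector onto $\mathcal N$, which is probability-weighted
averaging at each tree node. Fix $\nu\in[1,2)$; the method of~\cite{Boland} has
$\nu=1$. All data are rational, and $\sigma$ bounds $\ell\bar n$ and the sizes
of $\nu$, $\pi$, $\Rho$, each $c_i$, and each individual point of each $K_i$.
The number of points may be exponential in $\sigma$.

The method starts from $z^0\in\mathcal N$ and $w^0$ with
$\Rho^{-1}w^0\perp\mathcal N$. At iteration $k$, an FW procedure enlarges the
lists $V_{ik}$ to nonempty sets $V_{i,k+1}\subseteq K_i$, and
\begin{align*}
x_i^{k+1}&\in\argmin_{x_i\in\conv V_{i,k+1}}
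\Big\{c_i\tr x_i+(w_i^k)\tr\overline Mx_i
+\tfrac12\norm{\overline Mx_i-z_i^k}_{\Rho}^2\Big\},\\
z^{k+1}&=(1-\nu)z^k+\nu\Pi Mx^{k+1},\\
w^{k+1}&=w^k+\nu\Rho(\Id-\Pi)Mx^{k+1}.
\end{align*}
Iteration $k$ is \emph{exact} if every $x_i^{k+1}$ also minimizes its objective
over $\conv K_i$.

\begin{definition}
The lists are \emph{stable} at iteration $k$ if every scenario-$i$ subproblem
on the exact PH trajectory from $(z^k,w^k)$ has a solution in $\conv V_{ik}$,
for all $i\in1..\ell$.
\end{definition}

After stabilization, all iterations are exact and further oracle calls cannot
alter the sequences $z$ and $w$. Suppose that each FW solve begins by
optimizing over its current list and records a vertex only when the FW gap is
positive. Then stability is equivalent to the lists never changing again. Other
implementations may go on recording vertices, for instance because of ties, but
these have no effect on $z$ or $w$.

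\subsection{Progressive hedging as a folding}

Define
\[
s^k\doteq z^k-\Rho^{-1}w^k,\qquad u^k\doteq Mx^{k+1},\qquad
y^k\doteq s^k-u^k .
\]
Then $z^k=\Pi s^k$, so $s^k$ determines $(z^k,w^k)$, and the updates become
\begin{equation}\label{update}
s^{k+1}=s^k-\nu\big(\Pi y^k+(\Id-\Pi)u^k\big).
\end{equation}
Up to a constant, the probability-weighted sum of the subproblem objectives is
$f(x)+\frac12\norm{Mx-s^k}^2$. For $x\in\conv K$, let
\[
\gamma(x,y)\doteq f(x)-\inner y{Mx}
-\min_{x'\in K}\big\{f(x')-\inner y{Mx'}\big\}\ \ge0 .
\]
This function is affine in $x$ and convex in $y$. The number
$\gamma(x^{k+1},y^k)$ is the probability-weighted sum of the scenario FW gaps,
and it vanishes precisely when iteration $k$ is exact. Direct substitution
gives
\begin{equation}\label{cross}
\gamma(x,y')+\gamma(x',y)=\gamma(x,y)+\gamma(x',y')+\inner{Mx-Mx'}{y-y'} .
\end{equation}

\begin{lemma}\label{lem:phfold}
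Let $G\doteq\{(Mx,y)\mid x\in\conv K,\ \gamma(x,y)=0\}$. The formula
\[
N(u+y)\doteq(2\Pi-\Id)(u-y),\qquad(u,y)\in G,
\]
defines a folding of complexity $\poly$ with a fixed point. With
$\alpha=\nu/2$, each exact iteration satisfies $s^{k+1}=Ts^k$.
\end{lemma}

\begin{proof}
Every $s$ is of the form $u+y$ with $(u,y)\in G$, since the exact subproblem at
$s$ has a solution. For two such pairs, the fact that $2\Pi-\Id$ is an isometry
and~\eqref{cross} give
\begin{equation}\label{defect}
\norm{s-s'}^2-\norm{Ns-Ns'}^2=4\inner{u-u'}{y-y'}\ge0 .
\end{equation}
So $N$ is well defined and nonexpansive.

For nonempty $X\subseteq K$, let $Y_X$ be the set of $y$ for which every point
of $X$ minimizes $f(x)-\inner y{Mx}$ over $K$. Then $G$ is the union of the
polyhedra $\conv(MX)\times Y_X$. Each is defined by a small system, using
Proposition~\ref{prop:polyhedra}(iii) for the first factor. On each of them all
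four gaps in~\eqref{cross} vanish, so the right side of~\eqref{defect} is zero.
The graph of $N$ is the image of $G$ under a small invertible linear map, and
$N$ is therefore a folding of complexity $\poly$.

Finally, $s-Ns=2(\Pi y+(\Id-\Pi)u)$, which identifies~\eqref{update} with $T$.
Fixed points correspond to pairs in $G$ with $u\in\mathcal N$ and
$y\perp\mathcal N$. These are the optimality conditions for~\eqref{relax} with
multiplier $w=-\Rho y$, and they are solvable by linear programming duality.
\end{proof}

\subsection{A stabilization test}

Say that \emph{the test passes} at iteration $k$ if there is a nonempty window
$I=k'..(k-1)$ such that
\begin{enumerate}[label=(T\arabic*)]
\item $\gamma(x^{j+1},y^j)=0$ for all $j\in I$,
\item $\inner{u^j-u^{j'}}{y^j-y^{j'}}=0$ for all $j,j'\in I$,
\item $s^k=\sum_{j\in I}\beta_js^j$ for some $\beta_j\ge0$ with
$\sum_{j\in I}\beta_j=1$.
\end{enumerate}
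Enlarging $I$ only helps (T3), so one may always use the longest window
satisfying (T1) and (T2). The test then has no parameters. It uses the final FW
gaps, some inner products, and one linear feasibility problem. Stopping when an
orbit enters the hull of its predecessors is also the idea behind
invariant-polytope algorithms for linear maps~\cite{GP13}; here (T2) supplies
the needed linearity.

\begin{theorem}[validity]\label{thm:sound}
If the test passes at iteration $k$, the lists are stable at iteration $k$.
Moreover, let $\omega_j$, $j\in I$, be proportional to
$\beta_{k'}+\cdots+\beta_j$ and sum to one. Then
\[
\sum_{j\in I}\omega_j(z^j,w^j)=\lim_{j\to\infty}(z^j,w^j),
\]
and $\sum_{j\in I}\omega_jx^{j+1}$ solves~\eqref{relax}. Its cost is exactly
the Lagrangian bound.
\end{theorem}

\begin{proof}
By (T1), (T2), and~\eqref{cross}, $\gamma(x^{j+1},y^{j'})=0$ for all
$j,j'\in I$. For arbitrary convex weights $\lambda$ on $I$, let $x_\lambda$,
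$y_\lambda$, and $s_\lambda$ be the corresponding averages of $x^{j+1}$, $y^j$,
and $s^j$. Convexity in each argument gives $\gamma(x_\lambda,y_\lambda)=0$.
Thus $x_\lambda$ solves the exact subproblem at
$s_\lambda=Mx_\lambda+y_\lambda$, and $Ts_\lambda=\sum_j\lambda_js^{j+1}$.

It follows that $T$ is affine on $Q\doteq\conv\{s^j\mid j\in I\}$. By (T3),
$s^k\in Q$ and $T(Q)\subseteq Q$. Every future exact subproblem is therefore
solved by some $x_\lambda$, whose $i$th component lies in $\conv V_{ik}$. This
proves stability.

The vector $\sum_j\omega_j(s^{j+1}-s^j)$ is a multiple of
$\sum_j\beta_j(s^k-s^j)=0$. Hence $s_\omega$ is a fixed point and $x_\omega$
solves~\eqref{relax}. Each power of $T$ is affine on $Q$, so $T^\infty$ is
also. Since $T^\infty s^j=T^\infty s^k$ for all $j\in I$, one has
$s_\omega=T^\infty s_\omega=T^\infty s^k$.
\end{proof}

\begin{theorem}[time to pass]\label{thm:complete}
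Let $r,\kappa\ge1$ satisfy~\eqref{rate} for the folding of
Lemma~\ref{lem:phfold}. Suppose that $D(s^{\hat k})\le r$, that iterations
$\hat k..(k-1)$ are exact, and that
\[
k-\hat k\ \ge\ \kappa\big(\ln r+\poly(\sigma)\big).
\]
Then the test passes at iteration $k$.
\end{theorem}

\begin{proof}
The points $s^{\hat k},\ldots,s^k$ begin an orbit of $T$. Take $k_0$ and $J$
from Theorem~\ref{thm:align} and Proposition~\ref{prop:hull}, and choose the
polynomial so that $k-\hat k\ge k_0+J$. On $I=(k-J)..(k-1)$, condition (T1)
holds by hypothesis. Condition (T2) follows from
Proposition~\ref{prop:hull}(i) and~\eqref{defect}, and (T3) from
Proposition~\ref{prop:hull}(ii).
\end{proof}

If every subproblem is solved to a zero FW gap, the theorem with $\hat k=0$
bounds the stabilization time itself. Suppose instead that the FW loop is
truncated after two or more steps. In an iteration where no list grows, the
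second oracle call is made at a point optimal over the list and returns a
listed vertex, which certifies a zero gap (see also~\cite{Boland}). At most
$\sum_i|K_i|$ iterations can then lack this certificate, so the test passes in
every such run, without any additional oracle calls.

\subsection{Sharpness of the bound}

\begin{proposition}\label{prop:lower}
For every sufficiently large integer $q$, there is a two-stage instance with
two scenarios, four first-stage variables, $|K_i|=6$, $\nu=1$, and
$\sigma=O(\log q)$, for which~\eqref{rate} holds with $r=2$ and $\kappa=4q^2$.
It has a starting point with $D(s^0)\le2$ and initial lists that make the first
$\lfloor\kappa/8\rfloor$ iterations exact but are not stable.
\end{proposition}

\begin{proof}
Take zero costs, $\pi_1=\pi_2=\frac12$, $\Rho=\Id$, and a last-stage variable
fixed at zero. Identify the first-stage space with $\mathbb C^2$. Put
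$\tau_1\doteq q^{-1}$, $\tau_2\doteq q^{-1}+q^{-2}$, and
\[
\Xi_0\doteq\{\pm(4,\tfrac72),\ \pm(\tfrac72,4)\},\qquad
\Xi\doteq\Xi_0\cup\{\pm(4,-4)\}.
\]
Let $K_1\doteq\{((1+\iu\tau_1)\xi_1,(1+\iu\tau_2)\xi_2)\mid\xi\in\Xi\}$, and let
$K_2$ be its complex conjugate. The initial lists consist of the points arising
from $\Xi_0$. Note that $\conv\Xi\supseteq[-3,3]^2$, while
\[
\conv\Xi_0=\{\xi\mid|\xi_1-\xi_2|\le\tfrac12,\ |\xi_1+\xi_2|\le\tfrac{15}2\}.
\]

When $\norm s\le2$, each scenario block $s_i$ has Euclidean norm less than $3$.
The exact subproblem then projects $s_i$ onto the real span of $K_i$. In
scenario $1$, this sends coordinate $\zeta_j$ to
$(1+\iu\tau_j)\re(\zeta_j/(1+\iu\tau_j))$. So $T$ is linear on this ball. The
subspaces $\{s_2=\bar s_1\}$ and $\{s_2=-\bar s_1\}$ are orthogonal complements.
By~\eqref{update}, $T$ preserves them and multiplies $\zeta_j$ respectively by
\[
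\frac1{1+\iu\tau_j}\qquad\text{and}\qquad\frac{\iu\tau_j}{1+\iu\tau_j}.
\]
Each factor has modulus at most $(1+q^{-2})^{-1/2}\le1-1/(4q^2)$. The fixed
points of a nonexpansive map form a convex set, so the origin is the only one,
and~\eqref{rate} holds as stated.

Start from $z_1^0=z_2^0=(1,1)$ and $w^0=0$, so that $\norm{s^0}=\sqrt2$. The
unique exact solution $x^k$ has parameters
$\xi_j^k=\re(1+\iu\tau_j)^{-k}\in[-1,1]$. Since
$|\xi_1^k-\xi_2^k|\le k(\tau_2-\tau_1)=k/q^2$, the initial lists suffice for
$k\le q^2/2=\kappa/8$.

Now let $q^2\le k\le q^2+7q$. Uniformly in this range, as $q\to\infty$,
\[
\xi_1^k-\xi_2^k=\re\Big[(1+\iu\tau_1)^{-k}\big(1-e^{-\iu}+o(1)\big)\Big],
\qquad|1+\iu\tau_1|^{-k}\to e^{-1/2}.
\]
The argument of $(1+\iu\tau_1)^{-k}$ makes more than a full turn over the
range, in steps shorter than $1/q$. The maximum of $\xi_1^k-\xi_2^k$ thus tends
to $2e^{-1/2}\sin\frac12>0.58$. For large $q$, some exact solution lies outside
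the hull of the initial list.
\end{proof}

No valid test can pass during these first $\lfloor\kappa/8\rfloor$ iterations.
The factor $\kappa$ in Theorem~\ref{thm:complete} therefore cannot be replaced
by $\kappa^{1-\epsilon}$ for any $\epsilon>0$. In terms of input size alone,
with $r$ fixed, a false appearance of stability can last $2^{\Omega(\sigma)}$
iterations, and by Lemma~\ref{lem:rate} it never lasts more than $2^{\poly}$.

\paragraph{Positive gaps.}
When subproblems are solved inexactly, as in~\cite{Eck26}, condition (T3) is
still informative. Equation~\eqref{update} remains valid, so the weights of
Theorem~\ref{thm:sound} give $Mx_\omega\in\mathcal N$ and
$y_\omega\perp\mathcal N$. The duality gap of this feasible pair is
$\gamma(x_\omega,y_\omega)$. By convexity and~\eqref{cross}, it is at most
\[
\sum_j\omega_j\gamma(x^{j+1},y^j)
+\tfrac12\sum_{j,j'}\omega_j\omega_{j'}\inner{u^j-u^{j'}}{y^j-y^{j'}} .
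\]
The first sum can be bounded by the inexact FW gaps of~\cite{Eck26}, which
include the gap reported by the MILP solver.

\paragraph{Role of the hypotheses.}
Theorem~\ref{thm:complete} needs both $\nu\ge1$ and linear costs. Take one
scenario, one first-stage variable, $\Rho=1$, and $s^0=1$. With $K_1=\{0\}$ and
$0<\nu<1$, one has $s^k=(1-\nu)^k$. With $K_1=\{-1,1\}$, cost $x^2/2$, and
$\nu=1$, one has $s^k=2^{-k}$. In neither case does (T3) ever hold.

\section*{Remaining questions}

No attempt has been made to minimize the degree of the polynomial, and the test
has not been tried in floating-point arithmetic. Its window can be long, so a
certificate requiring less storage would be useful. The proofs also leave open
the case of relaxation factors that vary from one iteration to the next.

\end{document}
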